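\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}{\wh{\theta}_{n}}
\newcommand{\yn}{\wt{\theta}_{n}}
\newcommand{\rn}{\wh{\rho}_{n}}
\newcommand{\dn}{\wh{D}_{n}}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian extremality for the Durbin-Watson statistic]{The Gaussian noise is extremal for the deviations of the Durbin-Watson statistic}
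\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The moderate deviation principle for the Durbin-Watson statistic has the same rate function for all driven noises with light enough tails. We show that this universality hides a discrepancy which has a sign. For every non-Gaussian noise with finite variance and every critical value $0<d<2$, the size of the Durbin-Watson test against positive serial correlation exceeds its Gaussian value by an exponentially large factor. This holds with deterministic regressors and with a lagged dependent variable, and the gap between the exponents is at least an explicit relative entropy. Similar results are proved for the Yule-Walker estimator and for the Dickey-Fuller test. They rest on an entropy inequality for stationary sequences with a prescribed marginal. For a sub-Gaussian noise, we also evaluate the ratio between the true and the Gaussian tail probabilities over the whole range of moderate deviations. It is governed by the square of the first non-zero cumulant beyond the variance.
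\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the effect of the law of the noise on the tails of the Durbin-Watson statistic. Critical values are computed under normality and then used for any noise, on the ground that the limit theorems do not depend on its law. Our purpose is to determine the direction and the size of the resulting error. The main finding is that, on the exponential scale, the Gaussian noise is the one for which a spurious positive serial correlation is least likely, and that it is the only one with this property.

We work with the model of Bercu and Pro\"ia \cite{BP} and of Bitseki Penda, Djellout and Pro\"ia \cite{BDP},
\begin{equation}\label{AR}
X_n=\theta X_{n-1}+\veps_n,\qquad \veps_n=\rho\,\veps_{n-1}+V_n,\qquad n\ge1,
\end{equation}
started from $X_0=\veps_0=0$. Except in Theorem \ref{THM_DF}, $|\theta|<1$ and $|\rho|<1$. The $V_n$ are independent, with a common centered law $\nu$ of finite positive variance. All our statistics are scale invariant, so we take this variance equal to $1$. The least squares and Yule-Walker estimators are
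\begin{equation*}
\tn=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad
\yn=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k}^2}.
\end{equation*}
From the residuals $\wh\veps_k=X_k-\tn X_{k-1}$, with $\wh\veps_0=0$, one builds the serial correlation estimator and the Durbin-Watson statistic,
\begin{equation*}
\rn=\frac{\sum_{k=1}^n\wh\veps_k\wh\veps_{k-1}}{\sum_{k=1}^n\wh\veps_{k-1}^{\;2}},\qquad
\dn=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=1}^n\wh\veps_k^{\;2}}.
\end{equation*}
We also consider the original setting of Durbin and Watson \cite{DW}, a linear regression with errors $V=(V_1,\dots,V_n)'$ and $o(n)$ deterministic regressors. If $\Pi_n$ is the orthogonal projection on their span, the statistic is
\begin{equation*}
d_n=\frac{\sum_{k=2}^n(e_k-e_{k-1})^2}{\sum_{k=1}^ne_k^2},\qquad e=(I-\Pi_n)V .
\end{equation*}
The value given to a ratio whose denominator vanishes plays no role.

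For a Gaussian noise, large deviations of the autoregressive estimators were obtained by Bercu, Gamboa and Rouault \cite{BGR}. They were sharpened in \cite{BGL} and extended to unit and explosive roots by Bercu \cite{B01}; see \cite{ZS} for general quadratic functionals. Beyond the Gaussian case, moderate deviation principles are given in \cite{DGW}, \cite{BDP}, \cite{JYY}, and Fan and Shao \cite{FS} proved a Cram\'er type approximation for a bounded noise. On the statistical side, the null law of $d_n$ is the same for all spherical error vectors \cite{Kariya}. For independent non-normal errors, one has robustness studies \cite{AS}, moment expansions \cite{Bao} and distribution-free bounds \cite{DFH}. To our knowledge, no ordering between the Gaussian tails and those of an arbitrary noise has been established.

The closest result to our method comes from information theory. Zou, Chen, \"Ozg\"ur and Wang \cite{ZCOW} recently proved that, among laws with a given variance, the Gaussian has the largest quadratic transport cost to itself under a constraint on the mutual information. The Markov case of our Theorem \ref{THM_ENT} is a form of this two-variable inequality, and we claim no novelty for it. In an autoregression, the noise which produces a deviation is not Markov, and we need an inequality for whole sequences. We prove it by gluing conditionally independent copies of a small block, a device familiar from the entropy approach to Sidorenko's conjecture \cite{Sz}.

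We first recall the results of \cite{BP} and \cite{BDP}. Section 2 gives the ratio of the tail probabilities for a sub-Gaussian noise. Section 3 contains the extremality theorems, which only require a finite variance. The proofs are gathered in Section 4. Throughout, $(b_n)$ is a sequence with $b_n\to\infty$ and $b_n=o(\sqrt n)$.

\begin{lem}\label{LEM_KNOWN}
The statistics $\tn$, $\rn$ and $\dn$ converge almost surely to
\begin{equation*}
\theta^*=\frac{\theta+\rho}{1+\theta\rho},\qquad \rho^*=\theta\rho\,\theta^*,\qquad D^*=2(1-\rho^*).
\end{equation*}
Let $T_n$ be one of them, with limit $T^*$ and asymptotic variance $\sigma_T^2>0$, and let $(b_n)$ be increasing. If the noise is Gaussian, or if $b_n^{-2}\log\big(n\dP(V_1^4>b_n\sqrt n)\big)\to-\infty$, then
\begin{equation*}
\lim_{n\to\infty}\frac1{b_n^2}\log\dP\Big(T_n\ge T^*+\frac{\sigma_Tb_n}{\sqrt n}\Big)=-\frac12 .
\end{equation*}
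\end{lem}
\begin{proof}
See \cite{BP} for the first assertion and \cite{BDP} for the second.
\end{proof}

\noindent{\bf Remarks and Notations.} \textit{The subscript $G$ refers to the same model driven by a standard Gaussian noise, and $N$ is a standard Gaussian variable independent of everything else. A prime denotes transposition. We write $H(\cdot\,|\,\cdot)$ for the relative entropy of two laws, or of the laws of two random variables. For a function $f$ of $\omega\in[-\pi,\pi]$, $\int f$ is its mean value. The spectral measure $\mu_Q$ of a stationary sequence $(Z_k)$ with law $Q$ is the even measure such that $\int\cos(h\omega)\,d\mu_Q=\dE[Z_0Z_h]$, and spectral densities are taken with respect to $d\omega/2\pi$. We set}
\begin{equation*}
A(z)=(1-\theta z)(1-\rho z),\qquad \frac1{A(z)}=\sum_{h\ge0}\psi_hz^h,\qquad \ell=\sum_{h\ge0}\psi_h^2,
\end{equation*}
\textit{with $\psi_h=0$ for $h<0$, and $|A|$ stands for $|A(e^{i\omega})|$. The positive constants $c$ and $C$ may change from line to line.}

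\section{On moderate deviations under the sub-Gaussian condition}

In this section, $T_n$ is any of $\pm\tn$, $\pm\yn$, $\pm\rn$, $\pm\dn$, and $T^*$ is its limit. For $\rn$ and $\dn$ we exclude the degenerate case $\theta=\rho=0$. We attach to $T_n$ the weights $(w_h)_{h\ge1}$ given by
\begin{equation}\label{W}
\frac{\psi_{h-1}}{\ell(1+\theta\rho)}\quad\text{for $\tn$ and $\yn$},\qquad
\frac{(\theta\rho+\theta^{*2})\psi_{h-1}-(\theta+\rho)\psi_{h-2}}{\ell(1+\theta\rho)(1-\theta^{*2})}\quad\text{for $\rn$}.
\end{equation}
The weights of $\dn$ are $-2$ times those of $\rn$, and all weights change sign with $T_n$. The asymptotic variance is $\sigma_T^2=\sum_{h\ge1}w_h^2>0$. We introduce the following hypothesis.

\medskip
\noindent{\bf (SG)} There exists $t>0$ such that $\dE[\exp(tV_1^2)]<\infty$.
\medskip

Under (SG), $\nu$ is determined by its cumulants $\kappa_j$. If it is not Gaussian, there is thus a smallest $m\ge3$ with $\kappa_m\neq0$, and we put
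\begin{equation*}
\gamma_T=\frac{\kappa_m^2}{m!}\sum_{h\ge1}\Big(\frac{w_h}{\sigma_T}\Big)^m .
\end{equation*}

\begin{thm}\label{THM_RATIO}
Assume that the noise satisfies \textup{(SG)} and is not Gaussian. There exist $x_0>0$ and $n_0$ such that, uniformly in $0\le x\le x_0$ and $n\ge n_0$,
\begin{equation*}
\log\frac{\dP(T_n\ge T^*+\sigma_Tx)}{\dP_G(T_n\ge T^*+\sigma_Tx)}
=\gamma_T\,nx^m+O\Big(nx^{m+1}+\big(x+n^{-1/2}\big)\log n\Big).
\end{equation*}
\end{thm}

The cumulant enters through its square. In particular, a symmetric noise with negative excess kurtosis and one with positive excess kurtosis both make the tails heavier.

\begin{cor}\label{COR_MOD}
Under the same assumptions, if $\gamma_T\ne0$, then
\begin{equation*}
\log\frac{\dP(T_n\ge T^*+\sigma_Tb_n/\sqrt n)}{\dP_G(T_n\ge T^*+\sigma_Tb_n/\sqrt n)}
=\big(\gamma_T+o(1)\big)\frac{b_n^m}{n^{m/2-1}}+o(1).
\end{equation*}
The ratio therefore tends to $1$ if and only if $b_n=o(n^{1/2-1/m})$.
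\end{cor}

For a symmetric noise, the sign of the discrepancy does not depend on (SG).

\begin{cor}\label{COR_SYM}
For every symmetric non-Gaussian noise with finite variance, and for all small enough $x>0$,
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\frac{\dP(T_n\ge T^*+x)}{\dP_G(T_n\ge T^*+x)}>0 .
\end{equation*}
\end{cor}

\begin{proof}
These three results are proved in Sections 4.1 and 4.2.
\end{proof}

\section{On large deviations under the finite variance condition}

We now drop (SG) and consider deviations which need not be small. For $0<r<1$, we measure the departure from normality by
\begin{equation*}
\Delta(r)=\min_{s\ge0}H\big(sV_1+\sqrt{1-r}\,N\,\big|\,N\big).
\end{equation*}
The minimum is attained, since the entropy is lower semicontinuous in $s$ and tends to infinity with $s$. It vanishes only if $sV_1$ has the law $\mathcal N(0,r)$, as one sees on characteristic functions. Hence
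\begin{equation*}
\Delta(r)=0\ \text{ for a Gaussian noise},\qquad \Delta(r)>0\ \text{ for every other noise}.
\end{equation*}

Our main result concerns the size of the test which rejects the absence of serial correlation when the Durbin-Watson statistic is at most $d$.

\begin{thm}\label{THM_DW}
Let $0<d<2$ and $r=1-d/2$. Let $\alpha_n$ be either $\dP(d_n\le d)$, or the supremum of $\dP(\dn\le d)$ over the null hypothesis $\{|\theta|<1,\ \rho=0\}$. For a Gaussian noise,
\begin{equation*}
\lim_{n\to\infty}\frac1n\log\alpha_n=\frac12\log(1-r^2),
\end{equation*}
whereas, for every noise,
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\alpha_n\ge\frac12\log(1-r^2)+\Delta(r).
\end{equation*}
\end{thm}

For the autoregressive estimators, we assume that
\begin{equation}\label{REGION}
4\theta\rho\le(1-|\theta|)^2(1-|\rho|)^2 .
\end{equation}
This region contains all the parameters with $\theta\rho\le0$, and a neighbourhood of the null hypothesis. For $\theta^*<x<1$, put $a=\theta\rho$ and
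\begin{equation}\label{UVR}
\begin{gathered}
v=\sqrt{\frac{1-2x\theta^*+\theta^{*2}}{1-x^2}},\qquad
u=\frac{(1+a)v+\sqrt{(1+a)^2v^2-4a}}2,\\
r(x)=\Big(1+\frac a{u^2}\Big)\frac{(x-\theta^*)(1-x\theta^*)}{1-2x\theta^*+\theta^{*2}} .
\end{gathered}
\end{equation}

\begin{thm}\label{THM_YW}
Assume \eqref{REGION} and let $\theta^*<x<1$. Then $0<r(x)<1$ and
\begin{equation}\label{YWG}
\lim_{n\to\infty}\frac1n\log\dP_G(\yn\ge x)=-\log u,
\end{equation}
whereas, for every noise,
\begin{equation}\label{YWN}
\liminf_{n\to\infty}\frac1n\log\dP(\yn\ge x)\ge-\log u+\Delta(r(x)).
\end{equation}
Inequality \eqref{YWN} also holds for $\tn$. So does \eqref{YWG} when $x$ is close enough to $\theta^*$ and, if $\theta\rho=0$, as long as $2x^2<1+\theta^*x$.
\end{thm}

For $\rho=0$, the Gaussian exponent and the threshold on $x$ are those of \cite{BGR}. If the noise is symmetric, changing $X_k$ into $(-1)^kX_k$ gives the same theorem for the lower tails. The phenomenon persists at the unit root, where the lower tail of $\tn$ is the size of the Dickey-Fuller coefficient test \cite{DF} and the Gaussian exponent is due to Bercu \cite{B01}.

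\begin{thm}\label{THM_DF}
Let $\theta=1$, $\rho=0$ and $-1/2<x<1$. For every symmetric noise which is not carried by a lattice $c\dZ$,
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\dP(\tn\le x)\ge\frac12\log\frac{1+x}2+\Delta\Big(\frac{1-x}2\Big).
\end{equation*}
For a Gaussian noise, the limit exists and equals $\frac12\log\frac{1+x}2$.
\end{thm}

Here is the inequality behind these results. We call a sequence $(r_h)_{h\ge1}$ \emph{balanced} if
\begin{equation}\label{BAL}
\sum_{h\ge1}r_hz^h=\frac{rz}{1-z\big(r+(1-r)\chi(z)\big)}
\end{equation}
for some $0<r<1$ and some real rational function $\chi$ with $\sup_{|z|\le1}|\chi(z)|<1$. We use the same word for $f(\omega)=1+2\sum_{h\ge1}r_h\cos(h\omega)$. With $z=e^{i\omega}$ and $\zeta=1-(1-r)z\chi(z)$, we have $f=(|\zeta|^2-r^2)/|\zeta-rz|^2$. So $f$ is a smooth positive spectral density, and \eqref{BAL} gives $r_1=r$ and $f(0)>1$. The Markov case $r_h=r^h$ is $\chi=0$.

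Let $R_n$ be the $n\times n$ correlation matrix associated with $f$, and let
\begin{equation*}
c_n(z)=(\det R_n)^{-1/2}\exp\Big(\frac12\|z\|^2-\frac12z'R_n^{-1}z\Big),\qquad z\in\dR^n,
\end{equation*}
be the likelihood ratio of $\mathcal N(0,R_n)$ with respect to $\mathcal N(0,I)$.

\begin{thm}\label{THM_ENT}
Let $f$ be balanced. Let $Z$ be any square-integrable variable, with law $\pi$, and put $\delta=H(\sqrt r\,Z+\sqrt{1-r}\,N\,|\,N)$. There is a stationary sequence $(Z_k)$ with marginal $\pi$ such that, for all $n\ge1$, the law $Q_n$ of $(Z_1,\dots,Z_n)$ satisfies
\begin{equation}\label{ENT}
H(Q_n\,|\,\pi^{\otimes n})\le\dE\big[\log c_n(Z_1,\dots,Z_n)\big]-(n-1)\delta .
\end{equation}
In particular, $\int c_n\,d\pi^{\otimes n}\ge e^{(n-1)\delta}$.
\end{thm}

\begin{proof}
Theorems \ref{THM_DW} to \ref{THM_ENT} are proved in Sections 4.3 to 4.6.
\end{proof}

\begin{rem}
For a Rademacher noise and no regressor, $nd_n/4$ is binomial, and the decay rate of $\dP(d_n\le d)$ is
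\begin{equation*}
\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\frac{r^2}2+\frac{r^4}{12}+O(r^6).
\end{equation*}
The Gaussian rate is $r^2/2+r^4/4+O(r^6)$. The leading term of the difference is $\kappa_4^2r^4/4!$, as in Theorem \ref{THM_RATIO}.
\end{rem}

\begin{rem}
The following restrictions cannot simply be dropped.
\begin{enumerate}
\item The direction of the test. If the noise takes two values of different moduli and there is no regressor, $d_n$ is bounded by a constant smaller than $4$.
\item The supremum over $\theta$. For $T_n=-\dn$ and $\rho=0$, $\sum w_h^3$ has the sign of $\theta^6-\theta^3(1-\theta^2)^3/(1-\theta^3)$, which is negative for small $\theta>0$. By Theorem \ref{THM_RATIO}, a skewed noise then has a lighter tail near $D^*$.
\item A condition such as \eqref{REGION}. For $\theta=\rho$, we have $\sum\psi_h^3=(1+4\theta^3+\theta^6)/(1-\theta^3)^4$, which is negative if $\theta^3<\sqrt3-2$.
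\item The non-lattice condition. For the simple random walk, $\tn\ge0$.
\end{enumerate}
We do not claim that the region \eqref{REGION} is optimal, and we do not know how far in $x$ Corollary \ref{COR_SYM} extends.
\end{rem}

\section{Proof of the main results}

We begin with some common notations. Let $X_{-1}=0$, $\Phi_n=(X_n,X_{n-1})'$ and
\begin{equation*}
S_n=\sum_{k=1}^nX_k^2,\qquad P_n=\sum_{k=1}^nX_kX_{k-1},\qquad
U_n=\frac1n\sum_{k=1}^n\big(X_k^2,\,X_kX_{k-1},\,X_kX_{k-2}\big)' .
\end{equation*}
If the model is driven by a stationary ergodic sequence with spectral measure $\mu$, the ergodic theorem gives $\Phi_n/\sqrt n\to0$ and
\begin{equation*}
U_n\longrightarrow U(\mu)=\Big(\int\frac{\cos(j\omega)}{|A|^2}\,d\mu\Big)_{j=0,1,2}\qquad\text{a.s.}
\end{equation*}
Let $U^*$ be this limit for an independent noise.

Each statistic $T_n$ of Section 2 is a rational function of the Gram matrix of the vectors $(X_{k-j})_{1\le k\le n}$, $j=0,1,2$. This function is homogeneous of degree $0$ and regular at positive definite matrices. Divided by $n$, the Gram matrix differs from the Toeplitz matrix built on $U_n$ by $O(\|\Phi_n\|^2/n)$. Hence, as long as $(U_n,\Phi_n/\sqrt n)$ stays in a neighbourhood of $(U^*,0)$,
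\begin{equation}\label{TF}
T_n=F(U_n)+O\big(\|\Phi_n\|^2/n\big).
\end{equation}
With $x_j=u_j/u_0$, the function $F(u)$ is $x_1$ for $\tn$ and $\yn$, it is $F_\rho=x_1(x_1^2-x_2)/(1-x_1^2)$ for $\rn$, and it is $2-2F_\rho$ for $\dn$.

If $\mu_\epsilon$ has density $1+2\epsilon\cos(h\omega)$ with $h\ge1$, then $u=U(\mu_\epsilon)$ solves
\begin{equation*}
(1+\theta\rho)u_1-(\theta+\rho)u_0=\epsilon\psi_{h-1},\qquad
u_2-(\theta+\rho)u_1+\theta\rho\,u_0=\epsilon\psi_{h-2},
\end{equation*}
as one sees by computing $\dE[V_kX_{k-1}]$ and $\dE[V_kX_{k-2}]$ in the stationary regime. Since $u_0=\ell$ at $\epsilon=0$, differentiation gives the weights \eqref{W},
\begin{equation}\label{DERIV}
\frac{d}{d\epsilon}F(U(\mu_\epsilon))\Big|_{\epsilon=0}=w_h .
\end{equation}

\subsection{Proof of Theorem \ref{THM_RATIO}}

The first lemma follows the spectral method of Nagaev \cite{HH}, on a space of entire functions which requires no smoothness of $\nu$.

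\begin{lem}\label{LEM_QP}
Under \textup{(SG)}, there is a ball around $0$ in $\dC^3$ on which, for $n$ large,
\begin{equation}\label{QP}
\dE\big[\exp(n\lambda'U_n)\big]=\exp\big(n\Lambda(\lambda)+L_n(\lambda)\big),
\end{equation}
where $\Lambda$ and $L_n$ are analytic, vanish at $0$ and are bounded uniformly in $n$. Moreover, for real $\lambda$ in this ball,
\begin{equation}\label{QP2}
\dE\big[\exp(n\lambda'U_n+c\|\Phi_n\|^2)\big]\le C\exp(n\Lambda(\lambda)).
\end{equation}
\end{lem}

\begin{proof}
We have $\Phi_k=\mathsf A\Phi_{k-1}+V_k\mathsf e$, where $\mathsf e=(1,0)'$ and $\mathsf A$ has eigenvalues $\theta$ and $\rho$. Also $n\lambda'U_n=\sum_{k=1}^nq_\lambda(\Phi_{k-1},V_k)$, where $q_\lambda$ is a quadratic form depending linearly on $\lambda$. Choose a norm $|\cdot|$ on $\dC^2$ and $0<\varrho<1$ such that $|\mathsf Az|\le\varrho|z|$. Then
\begin{equation*}
|\mathsf Az+v\mathsf e|^2\le\varrho|z|^2+Cv^2,\qquad |q_\lambda(z,v)|\le C\|\lambda\|(|z|^2+v^2).
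\end{equation*}
For small $\epsilon>0$, consider the Banach space of entire functions on $\dC^2$ with finite norm $\|\varphi\|=\sup_z|\varphi(z)|e^{-\epsilon|z|^2}$, and the operators
\begin{equation*}
\cT_\lambda\varphi(z)=\dE\big[e^{q_\lambda(z,V_1)}\varphi(\mathsf Az+V_1\mathsf e)\big].
\end{equation*}
By the two bounds above and (SG), expanding the exponential gives a power series in $\lambda$ which converges in operator norm near $0$.

Let $\Xi_n=\sum_{0\le j<n}V_{j+1}\mathsf A^j\mathsf e$ for $n\le\infty$, so that $\cT_0^n\varphi(z)=\dE[\varphi(\mathsf A^nz+\Xi_n)]$. The variable $W=\sum_{j\ge0}\varrho^{j/2}|V_{j+1}|$ is sub-Gaussian by Jensen's inequality. The points $\mathsf A^nz+\Xi_n$ and $\Xi_\infty$ have norm at most $\varrho^n|z|+CW$, and their distance is at most $C\varrho^{n/2}(|z|+W)$. Cauchy's inequality gives $|\nabla\varphi(z)|\le C\|\varphi\|e^{2\epsilon|z|^2}$. Therefore, for $\epsilon$ small and $n$ large,
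\begin{equation*}
\big|\cT_0^n\varphi(z)-\dE[\varphi(\Xi_\infty)]\big|\le C\varrho^{n/2}\|\varphi\|e^{\epsilon|z|^2}.
\end{equation*}
So $1$ is a simple eigenvalue of $\cT_0$, and the rest of the spectrum lies in a smaller disc. By analytic perturbation \cite[Chapter VII]{Kato}, we have $\cT_\lambda^n=e^{n\Lambda(\lambda)}(\mathcal P_\lambda+O(e^{-cn}))$ uniformly near $0$. Here $\Lambda$ and the rank one projection $\mathcal P_\lambda$ are analytic, $\Lambda(0)=0$ and $\mathcal P_01=1$. It remains to apply the identity $\dE[e^{n\lambda'U_n}\varphi(\Phi_n)]=\cT_\lambda^n\varphi(0)$ to $\varphi=1$ and to $\varphi(z)=\exp(c(z_1^2+z_2^2))$.
\end{proof}

Note that $\nabla\Lambda(0)=\lim\dE[U_n]=U^*$. In order to compare $\Lambda$ with $\Lambda_G$, set
\begin{equation*}
\phi_\lambda=\frac{\lambda_0+\lambda_1\cos\omega+\lambda_2\cos2\omega}{|A|^2},\qquad
e_h(\lambda)=\int\frac{2\phi_\lambda}{1-2\phi_\lambda}\cos(h\omega).
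\end{equation*}
Near $0$, the map $\lambda\mapsto(e_h(\lambda))_{h\ge0}$ is analytic with values in the space of summable sequences.

\begin{lem}\label{LEM_CUM}
Near $0$, we have $\Lambda_G(\lambda)=-\frac12\int\log(1-2\phi_\lambda)$ and
\begin{equation}\label{CUM}
\Lambda-\Lambda_G=\frac{\kappa_m^2}{m!}\sum_{h\ge1}e_h^m+e_0^2\,\Psi_1+\Psi_2,
\end{equation}
where $\Psi_1$ and $\Psi_2$ are analytic and $\Psi_2(\lambda)=O(\|\lambda\|^{m+1})$.
\end{lem}

\begin{proof}
Let $K(t)=\log\dE[e^{tV_1}]-t^2/2$. By (SG), $|K(t)|\le Ct^2$ on $\dR$, and $K(t)=\sum_{j\ge m}\kappa_jt^j/j!$ near $0$. Fix $n$ and a small positive definite matrix $M$ of order $n$, and put $E=M(I-M)^{-1}$. Write $\exp(V'MV/2)$ as the mean of $\exp(\xi'V)$ over $\xi\sim\mathcal N(0,M)$, and integrate in $V$ first. Since $E^{-1}=M^{-1}-I$, we obtain
\begin{equation}\label{HS}
\log\dE\big[e^{V'MV/2}\big]+\frac12\log\det(I-M)=\log\dE\Big[\exp\sum_{i=1}^nK(\xi_i)\Big],
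\end{equation}
where now $\xi\sim\mathcal N(0,E)$. As $E\to0$, the right-hand side equals
\begin{equation*}
\sum_i\dE[K(\xi_i)]+\frac12\Big(\frac{\kappa_m}{m!}\Big)^2\sum_{i,j}\mathrm{Cov}(\xi_i^m,\xi_j^m)+o(\|E\|^m).
\end{equation*}
By Wick's formula this is, up to $o(\|E\|^m)$,
\begin{equation}\label{WICK}
\frac{\kappa_m^2}{2\,m!}\sum_{i,j}E_{ij}^m+\sum_{2\le l\le m}a_l\sum_iE_{ii}^l
+\sum_{1\le l<m/2}\wt a_l\sum_{i,j}(E_{ii}E_{jj})^lE_{ij}^{m-2l},
\end{equation}
with constants $a_l$ and $\wt a_l$ depending only on $\nu$. There is no term with $l=1$ in the second sum, because $m\ge3$. The left-hand side of \eqref{HS} is analytic in the symmetric matrix $E$ near $0$, and the positive definite matrices form an open cone. Hence \eqref{WICK} is its Taylor polynomial of degree $m$.

Now $n\lambda'U_n=V'M_nV/2$, with
\begin{equation*}
(M_n)_{ij}=\sum_{h=0}^2\lambda_h\sum_{k\le n}(\psi_{k-i}\psi_{k-h-j}+\psi_{k-j}\psi_{k-h-i}).
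\end{equation*}
For fixed $l$, the entries of $M_n^l$ decay geometrically in $|i-j|$, uniformly in $n$. They tend to $\int(2\phi_\lambda)^l\cos((i-j)\omega)$ when $i$ and $n-i$ tend to infinity with $i-j$ fixed. Substitute $E=\sum_{l\ge1}M_n^l$ in \eqref{WICK}, expand in $\lambda$ and divide by $n$. By dominated convergence, each Taylor coefficient tends to the one obtained by replacing $E_{ij}$ with $e_{|i-j|}(\lambda)$ and fixing $i$. The same argument applies to $-\log\det(I-M_n)=\sum_l\mathrm{tr}(M_n^l)/l$.

On the other hand, the Taylor coefficients of $n^{-1}\log\dE[e^{n\lambda'U_n}]$ tend to those of $\Lambda$ by \eqref{QP}, and likewise for $\Lambda_G$. This identifies $\Lambda_G$. It also gives \eqref{CUM}, because all the limiting terms are multiples of $e_0^2$, except those of the first sum with $i\ne j$.
\end{proof}

We can now locate the saddle point. Let $g=\nabla F(U^*)$. Euler's identity gives $\int\phi_g=g'U^*=0$, and \eqref{DERIV} gives $2\int\phi_g\cos(h\omega)=w_h$. Thus $e_0(tg)=O(t^2)$, and Lemma \ref{LEM_CUM} yields
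\begin{equation*}
g'\nabla^2\Lambda(0)g=g'\nabla^2\Lambda_G(0)g=2\int\phi_g^2=\sigma_T^2 .
\end{equation*}
Consider the system with unknowns $(\lambda,t)\in\dR^3\times\dR$,
\begin{equation}\label{SADDLE}
\lambda=t\nabla F(u),\qquad F(u)=T^*+\sigma_Tx,\qquad\text{where }u=\nabla\Lambda(\lambda).
\end{equation}
Its Jacobian determinant at the origin is $\sigma_T^2>0$. For small $x$, it therefore has a unique small solution, and
\begin{equation}\label{SADDLE1}
t=\frac x{\sigma_T}+O(x^2),\qquad \lambda=\frac x{\sigma_T}\,g+O(x^2).
\end{equation}
By Euler's identity again, $\lambda'u=0$. We set
\begin{equation*}
I(x)=-\Lambda(\lambda)=\lambda'u-\Lambda(\lambda)=\frac{x^2}2+O(x^3).
\end{equation*}
The next lemma adapts Cram\'er's change of measure, in the form used in \cite{Hwang}, to the curved region defined by $F$. It holds for the Gaussian noise as well.

\begin{lem}\label{LEM_TAIL}
Let $\cM(y)=e^{y^2/2}\dP(N\ge y)$. Uniformly in small $x\ge0$ and large $n$,
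\begin{equation*}
\log\dP(T_n\ge T^*+\sigma_Tx)=-nI(x)+\log\cM(x\sqrt n)+O\big((x+n^{-1/2})\log n\big).
\end{equation*}
\end{lem}

\begin{proof}
Let $\mathcal E$ be the event in question, and let $\wt\dP$ have a density proportional to $e^{n\lambda'U_n}$. Put
\begin{equation*}
\eta=\sqrt n(U_n-u),\qquad \xi=\nabla F(u)'\eta,\qquad z=t\sqrt n,\qquad R=\|\eta\|^2+\|\Phi_n\|^2 .
\end{equation*}
Since $\lambda'u=0$ and $L_n(\lambda)=O(x)$,
\begin{equation}\label{TILT}
d\dP=\exp\big(-nI(x)+O(x)-z\xi\big)\,d\wt\dP .
\end{equation}
By \eqref{QP}, for complex $\zeta$ with $\|\zeta\|\le c\sqrt n$,
\begin{equation*}
\wt\dE\big[e^{\zeta'\eta}\big]=\exp\Big(\frac12\zeta'\nabla^2\Lambda(\lambda)\zeta+O\Big(\frac{\|\zeta\|+\|\zeta\|^3}{\sqrt n}\Big)\Big).
\end{equation*}
Taking $\zeta$ imaginary, Esseen's smoothing inequality shows that the distribution function of $\xi$ under $\wt\dP$ is within $C/\sqrt n$ of that of $sN$, where $s=\sigma_T+O(x)$. Taking $\zeta$ real and using \eqref{QP2}, Chernoff's inequality gives
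\begin{equation}\label{RTAIL}
\wt\dP(R>y)\le Ce^{-cy},\qquad 0\le y\le n .
\end{equation}

By \eqref{TF}, there is a fixed $\epsilon\in(0,1)$ such that, on $\{R\le\epsilon n\}$,
\begin{equation}\label{CURV}
\big|\sqrt n(T_n-T^*-\sigma_Tx)-\xi\big|\le CR/\sqrt n .
\end{equation}
For $x$ small, $\|u-U^*\|^2\le\epsilon/4$. Then \eqref{RTAIL}, applied with $x=0$, gives $\dP(R>\epsilon n)\le Ce^{-cn}$ with $c$ independent of $x$. This is $O(e^{-nI(x)}/n)$ when $x$ is small. On $\mathcal E\cap\{R\le\epsilon n\}$, we have $e^{-z\xi}\le e^{CxR}$ by \eqref{CURV}. So, for a large constant $C_1$, the part of this event where $R>C_1\log n$ also has probability $O(e^{-nI(x)}/n)$, by \eqref{TILT} and \eqref{RTAIL}.

On $\{R\le C_1\log n\}$, the event $\mathcal E$ lies between $\{\xi\ge y_n\}$ and $\{\xi\ge-y_n\}$, where $y_n=CC_1\log n/\sqrt n$. With $J(y)=\wt\dE[e^{-z\xi};\,\xi\ge y]$, we have thus shown that
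\begin{equation}\label{SANDWICH}
J(y_n)-\frac Cn\,e^{-zy_n}\le e^{nI(x)+O(x)}\,\dP(\mathcal E)\le J(-y_n)+\frac Cn .
\end{equation}
Integration by parts and the bound on the distribution function of $\xi$ give
\begin{equation*}
J(y)=e^{-zy}\Big(e^{-y^2/(2s^2)}\cM(zs+y/s)+O(n^{-1/2})\Big).
\end{equation*}
On $[-1,\infty)$, we have $\cM(y)\ge c/(2+y)$, and the derivative of $\log\cM$ is $O(1/(2+y))$. Moreover $zs=x\sqrt n\,(1+O(x))$. All the additive errors are therefore relative errors of order $x+n^{-1/2}$, which is small. Both ends of \eqref{SANDWICH} have logarithm $\log\cM(x\sqrt n)+O((1+z)y_n)$, and the lemma follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{THM_RATIO}.}
By Lemma \ref{LEM_TAIL}, it suffices to show that $I_G(x)-I(x)=\gamma_Tx^m+O(x^{m+1})$. Let $(\lambda_G,t_G,u_G)$ solve \eqref{SADDLE} for the Gaussian noise. The key point is that scale invariance cancels the second term of \eqref{CUM}. Indeed,
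\begin{equation*}
e_0(\lambda_G)=2\lambda_G'\nabla\Lambda_G(\lambda_G)=2\lambda_G'u_G=0 .
\end{equation*}
From \eqref{CUM} and \eqref{SADDLE1}, we deduce that
\begin{equation}\label{GAP}
(\Lambda-\Lambda_G)(\lambda_G)=\gamma_Tx^m+O(x^{m+1}),\qquad
\nabla(\Lambda-\Lambda_G)(\lambda_G)=O(x^{m-1}).
\end{equation}
So $(\lambda_G,t_G)$ solves the system \eqref{SADDLE} for $\nu$ up to $O(x^{m-1})$. By the inverse function theorem, $\lambda-\lambda_G$ and $u-u_G$ are $O(x^{m-1})$. Since $F(u)=F(u_G)$,
\begin{equation*}
\lambda_G'u=t_G\nabla F(u_G)'(u-u_G)=O(x^{2m-2}).
\end{equation*}
As $\lambda'u=0$, a Taylor expansion of $\Lambda$ at $\lambda$ gives
\begin{equation*}
\Lambda(\lambda_G)-\Lambda(\lambda)=(\lambda_G-\lambda)'u+O(x^{2m-2})=O(x^{2m-2}).
\end{equation*}
Finally $I_G(x)-I(x)=\Lambda(\lambda)-\Lambda_G(\lambda_G)$ and $2m-2\ge m+1$, so that \eqref{GAP} concludes the proof.\qed

\subsection{Proofs of Corollary \ref{COR_MOD} and Corollary \ref{COR_SYM}}

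All our remaining lower bounds come from a change of the law of the noise. For two probabilities $\wt\dP$ and $\dP$, we have the classical inequality
\begin{equation}\label{CHANGE}
\log\dP(\mathcal E)\ge-\frac{H(\wt\dP\,|\,\dP)+\log2}{\wt\dP(\mathcal E)} .
\end{equation}
For a stationary law $Q$ with $n$-dimensional marginals $Q_n$, superadditivity allows us to define
\begin{equation*}
\cH(Q)=\lim_{n\to\infty}\frac1nH(Q_n\,|\,\nu^{\otimes n})=\sup_{n\ge1}\frac1nH(Q_n\,|\,\nu^{\otimes n}),
\end{equation*}
which is convex in $Q$. If $\mathcal E_n$ depends on $V_1,\dots,V_n$, then \eqref{CHANGE} shows that
\begin{equation}\label{LOWER}
Q(\mathcal E_n)\to1\quad\Longrightarrow\quad\liminf_{n\to\infty}\frac1n\log\dP(\mathcal E_n)\ge-\cH(Q).
\end{equation}
Let $\cQ$ be the convex set of centered, square-integrable, stationary laws with $\cH(Q)<\infty$. We call $Q\in\cQ$ \emph{regular} if it is ergodic and has a spectral density bounded away from $0$ and $\infty$.

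\begin{lem}\label{LEM_REG}
For every $Q\in\cQ$, there are regular laws $Q^L$ such that $\cH(Q^L)\le\cH(Q)$ and $\mu_{Q^L}\to\mu_Q$ weakly as $L\to\infty$.
\end{lem}

\begin{proof}
Concatenate independent blocks of length $L$ with law $(1-1/L)Q_L+\nu^{\otimes L}/L$, and choose the origin uniformly in a block. The resulting law $Q^L$ is stationary and ergodic. Any $n$ consecutive sites meet at most $n/L+2$ blocks, each of entropy at most $L\cH(Q)$. So $\cH(Q^L)\le\cH(Q)$ by convexity. The spectral density of $Q^L$ is $1/L$ plus $1-1/L$ times the Fej\'er mean of $\mu_Q$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{COR_MOD}.}
Take $x=b_n/\sqrt n$ in Theorem \ref{THM_RATIO}. The term $x\log n$ is $o(1)$ when $x\le n^{-1/(2m)}$, and it is $o(nx^m)$ otherwise.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{COR_SYM}.}
Under (SG), $m$ is even, so $\gamma_T>0$ and Theorem \ref{THM_RATIO} applies. Otherwise, there are $y_j\to\infty$ such that $p_j=\dP(y_j\le|V_1|<y_j+1)$ satisfies $\log p_j=o(y_j^2)$. Choose $h$ with $w_h\neq0$, and let $\iota$ be the sign of $w_h$. Let $\wt Q^j$ be the law of a sequence whose moduli are independent copies of $|V_1|$ conditioned on $[y_j,y_j+1)$, and whose signs are those of $N_k+\iota N_{k+h}$, for an independent Gaussian white noise $(N_k)$. These signs have correlation $\iota/3$ at lag $h$ and $0$ at the other positive lags.

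For a small fixed $c>0$, put $Q^j=(1-c/y_j^2)\nu^{\otimes\dZ}+(c/y_j^2)\wt Q^j$. Then $\cH(Q^j)\le cy_j^{-2}\log(2/p_j)\to0$, and $\mu_{Q^j}$ tends to the measure $\mu$ with density $1+c+(2c\iota/3)\cos(h\omega)$. By \eqref{DERIV} and homogeneity, $F(U(\mu))>T^*+c|w_h|/4$. Lemma \ref{LEM_REG}, \eqref{TF} and \eqref{LOWER} give $n^{-1}\log\dP(T_n\ge T^*+x)\to0$ for $x\le c|w_h|/4$. The Gaussian probability decays exponentially by Lemma \ref{LEM_TAIL}.\qed

\subsection{Proof of Theorem \ref{THM_ENT}}

By the strict bounded real lemma \cite[Chapter 21]{ZDG}, a real rational function $\chi$ with $\sup_{|z|\le1}|\chi(z)|<1$ can be written
\begin{equation*}
\chi(z)=K_{11}+zK_{12}(I-zK_{22})^{-1}K_{21},\qquad K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},
\end{equation*}
where $K$ is a real square matrix of operator norm less than $1$. Our applications only involve $\chi(z)=\chi_0+\chi_1z$, for which one can take the scalars $K_{11}=\chi_0$, $K_{12}=\sqrt{|\chi_1|}$, $K_{21}=\pm\sqrt{|\chi_1|}$ and $K_{22}=0$.

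Let $(\xi,\xi^+)$ be a Gaussian pair, independent of $Z$, made of two standard vectors with $\dE[\xi^+\xi']=K$. It is non-degenerate. Put $b=(\sqrt r,0,\dots,0)'$, $D=\mathrm{diag}(\sqrt{1-r},1,\dots,1)$ and
\begin{equation*}
Y=bZ+D\xi,\qquad Y^+=bZ+D\xi^+ .
\end{equation*}
The conditional density $g(y,y^+|z)$ of $(Y,Y^+)$ given $Z=z$ is positive and does not depend on $\pi$. The essential fact is that $Y$ and $Y^+$ have the same density $p$, whatever $\pi$ is. If $\varphi$ is the standard Gaussian density, then $H(p\,|\,\varphi)=\delta$, since only the first coordinate of $Y$ involves $Z$. This number is finite, by convexity and because $\dE[Z^2]<\infty$.

We can therefore glue copies of $(Y,Z,Y^+)$ end to end. Draw $Y_0$ with density $p$. Given the past, draw $(Z_k,Y_k)$ from the law of $(Z,Y^+)$ given $Y=Y_{k-1}$. This chain is stationary, and each $Z_k$ has law $\pi$. The density of $(Y_0,\dots,Y_n,Z_1,\dots,Z_n)$ with respect to $dy\otimes\pi^{\otimes n}$ is
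\begin{equation*}
G_p(y,z)=\frac{\prod_{k=1}^ng(y_{k-1},y_k|z_k)}{\prod_{k=1}^{n-1}p(y_k)} .
\end{equation*}

Suppose first that $Z$ is standard Gaussian. Then $p=\varphi$ and the chain is Gaussian, with $\dE[Z_k|Y_{k-1}]=b'Y_{k-1}$ and $\dE[Y_k|Y_{k-1}]=BY_{k-1}$, where $B=bb'+DKD$. Hence $\dE[Z_kZ_{k+h}]=b'B^{h-1}b$ for $h\ge1$. The Schur complement formula gives
\begin{equation*}
z\,b'(I-zB)^{-1}b=\frac{rz}{1-z\big(r+(1-r)\chi(z)\big)},
\end{equation*}
so these correlations are the $r_h$. It follows that
\begin{equation*}
\int G_\varphi(y,z)\,dy=c_n(z),
\end{equation*}
and this holds for every $z\in\dR^n$, both sides being exponentials of quadratic functions.

Now let $\pi$ be arbitrary. The density of $Q_n$ with respect to $\pi^{\otimes n}$ is $q_n(z)=\int G_p(y,z)\,dy$. For each $z$, the probability densities $G_p(\cdot,z)/q_n(z)$ and $G_\varphi(\cdot,z)/c_n(z)$ have a non-negative relative entropy. Averaging over $z$, we find that, along the chain,
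\begin{equation*}
\dE\Big[\log\frac{q_n}{c_n}\Big]\le\dE\Big[\log\frac{G_p}{G_\varphi}\Big]
=\sum_{k=1}^{n-1}\dE\Big[\log\frac{\varphi(Y_k)}{p(Y_k)}\Big]=-(n-1)\delta .
\end{equation*}
As $\log c_n$ is quadratic, it is integrable, and \eqref{ENT} follows. The last assertion comes from Jensen's inequality, $\log\int c_n\,d\pi^{\otimes n}\ge\dE[\log(c_n/q_n)]$.\qed

\subsection{Proof of Theorem \ref{THM_DW}}

The sequence just constructed need not have the correlations $r_h$. We make up for this by tuning the scale of the noise. For a balanced $f$, put
\begin{equation*}
I_f=-\frac12\int\log f,\qquad \cL(Q)=\int\Big(1-\frac1f\Big)d\mu_Q .
\end{equation*}

\begin{lem}\label{LEM_KEY}
If $f$ is balanced, then
\begin{equation*}
\inf\big\{\cH(Q):\ Q\text{ regular},\ \cL(Q)>0\big\}\le I_f-\Delta(r).
\end{equation*}
\end{lem}

\begin{proof}
Let $(Z_k)$ be stationary with spectral measure $\mu$, and let $(W_k)$ be its image by the filter with transfer function $1/f$. For the vectors of the first $n$ coordinates, $Z'R_n^{-1}Z\ge2Z'W-W'R_nW$. Divided by $n$, the expectation of the right-hand side tends to $\int f^{-1}d\mu$. Together with Szeg\H o's theorem, $n^{-1}\log\det R_n\to\int\log f$, this gives
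\begin{equation*}
\limsup_{n\to\infty}\frac1n\dE\big[\log c_n(Z_1,\dots,Z_n)\big]\le I_f+\frac12\int\Big(1-\frac1f\Big)d\mu .
\end{equation*}
Apply Theorem \ref{THM_ENT} to $Z=sV_1$ with $s>0$, and divide the resulting sequence by $s$. We get a law $Q^{(s)}\in\cQ$ such that
\begin{equation}\label{ALLS}
\cH(Q^{(s)})-\frac{s^2}2\cL(Q^{(s)})\le I_f-\Delta(r).
\end{equation}
Applied to $Z=0$, the theorem gives $0\le I_f-\Delta(r)$. So \eqref{ALLS} also holds for $s=0$, with $Q^{(0)}=\nu^{\otimes\dZ}$.

Next, some $Q\in\cQ$ has $\cL(Q)>0$. Indeed, split $\dR$ into finitely many cells so that the mean conditional variance $\epsilon$ of $V_1$ given its cell is small. Draw one cell according to $\nu$, and then an independent sequence from $\nu$ conditioned on this cell. This law belongs to $\cQ$, and $\cL(Q)=(1-\epsilon)(1-1/f(0))+\epsilon\int(1-1/f)$, which is positive since $f(0)>1$.

Let $h^*=\inf\{\cH(Q):Q\in\cQ,\ \cL(Q)>0\}$, which is thus finite. The convex set $\{(\cL(Q),h):Q\in\cQ,\ h\ge\cH(Q)\}$ does not meet the open quadrant $\{l>0,\ h<h^*\}$. By separation, there are $c_0,c_1\ge0$, not both zero, such that $c_0\cH(Q)-c_1\cL(Q)\ge c_0h^*$ on $\cQ$. The previous paragraph excludes $c_0=0$. Choosing $s^2=2c_1/c_0$ in \eqref{ALLS}, we get $h^*\le I_f-\Delta(r)$. By Lemma \ref{LEM_REG}, the infimum is unchanged when restricted to regular laws.
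\end{proof}

\noindent{\bf Proof of Theorem \ref{THM_DW}.}
We use the balanced density $f=(1-r^2)/(1-2r\cos\omega+r^2)$, for which
\begin{equation*}
I_f=-\frac12\log(1-r^2),\qquad 1-\frac1f=\frac{2r(\cos\omega-r)}{1-r^2}.
\end{equation*}

\emph{Lower bounds.} Let $Q$ be regular with $\cL(Q)>0$, and let the noise have law $Q$. Its first autocorrelation exceeds $r$, so
\begin{equation}\label{VN}
\lim_{n\to\infty}\frac{\sum_{k=2}^n(V_k-V_{k-1})^2}{\sum_{k=1}^nV_k^2}<d\qquad\text{a.s.}
\end{equation}
Its spectral density is bounded, so $\dE\|\Pi_nV\|^2\le C\,\mathrm{rank}(\Pi_n)=o(n)$. Hence $Q(d_n\le d)\to1$.

For $\dn$, take $\rho=0$ and $1/2<\theta<1$, and let $(\bar X_k)$ be the stationary solution of the model. The bounds on the spectral density show that $(1-\theta^2)\dE[\bar X_0^2]$ stays between two positive constants. Therefore
\begin{equation*}
2\theta\,\dE[V_1\bar X_0]=(1-\theta^2)\dE[\bar X_0^2]-\dE[V_1^2]
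\end{equation*}
is bounded in $\theta$. By the ergodic theorem,
\begin{equation*}
\frac1n\|\wh\veps-V\|^2=(\tn-\theta)^2\frac{S_{n-1}}n\longrightarrow\frac{(\dE[V_1\bar X_0])^2}{\dE[\bar X_0^2]}\le C(1-\theta).
\end{equation*}
In view of \eqref{VN}, $Q(\dn\le d)\to1$ for $\theta$ close enough to $1$. In both cases, \eqref{LOWER} and Lemma \ref{LEM_KEY} give the announced lower bound, which includes the Gaussian one.

\emph{Gaussian upper bounds.} Let $q(e)=d\|e\|^2-\sum_{k=2}^n(e_k-e_{k-1})^2$. This form has the eigenvalues $2\cos(\pi j/n)-2r$, $0\le j<n$. As in \cite{DW}, those of its restriction to a subspace of dimension $n'$ are, in decreasing order, at most the first $n'$ of them. If $e$ is a standard Gaussian vector of this subspace and $n'=n-o(n)$, then
\begin{equation}\label{CHERNOFF}
\dE\Big[\exp\frac{r\,q(e)}{2(1-r^2)}\Big]\le\prod_{j=0}^{n'-1}f(\pi j/n)^{1/2}=e^{-nI_f+o(n)} .
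\end{equation}
Since $\{d_n\le d\}=\{q(e)\ge0\}$, this settles the case of $d_n$.

For $\dn$, let $\veps(t)=(X_k-tX_{k-1})_{1\le k\le n}$ and $p_t(X)=(2\pi)^{-n/2}\exp(-\|\veps(t)\|^2/2)$. For every real $t$, $p_t$ is a probability density under which $\veps(t)$ is standard Gaussian, and $p_\theta$ is the density of the observations. Outside an event which does not depend on $\theta$ and has superexponentially small probability, $\sum_{k<n}V_k^2\ge4$ and $\|V\|\le n$. Then $1\le S_{n-1}\le n^4$ and $|\tn-\theta|\le n$. There is thus a point $t\in n^{-3}\dZ$ with $|t|\le n+2$ and $\|\veps(t)-\wh\veps\|\le1/n$. By the least squares property,
\begin{equation*}
\|\veps(t)\|^2=\|\wh\veps\|^2+\|\veps(t)-\wh\veps\|^2\le\|\veps(\theta)\|^2+1,
\end{equation*}
so that $p_\theta(X)\le e^{1/2}p_t(X)$. Moreover, $\dn\le d$ implies $q(\wh\veps)\ge0$. As $q$ has norm at most $4$ and $\|\wh\veps\|\le n$, it also implies $q(\veps(t))\ge-12$. Summing over the possible values of $t$, we find that, up to the discarded event and uniformly in $\theta$,
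\begin{equation*}
\dP_G(\dn\le d)\le Cn^4\,\dP_G\big(q(V)\ge-12\big).
\end{equation*}
We conclude with \eqref{CHERNOFF}.\qed

\subsection{Proof of Theorem \ref{THM_YW}}

We write $y=\theta^*$. In \eqref{UVR}, $v>1$, and $u>1$ solves $u+a/u=(1+a)v$. Put
\begin{equation*}
\beta=\frac a{u^2},\qquad \alpha=x(1+\beta),\qquad B(z)=1-\alpha z+\beta z^2,\qquad f=\frac{|A|^2}{u^2|B|^2}.
\end{equation*}
Since $|\beta|<1$ and $|\alpha|<1+\beta$, $B$ has no zero in the closed unit disc. Hence $I_f=\log u$. On the unit circle,
\begin{equation*}
|B|^2=(1+\beta)^2(1-2x\cos\omega+x^2)-4\beta\sin^2\omega,
\end{equation*}
and $|A|^2$ is given by the same formula with $(y,a)$ in place of $(x,\beta)$. As $u(1+\beta)=(1+a)v$, we obtain
\begin{equation}\label{FACTOR}
|A|^2-u^2|B|^2=2\lambda(\cos\omega-x),\qquad\lambda=(1+a)^2(xv^2-y).
\end{equation}
Here $\lambda>0$, because $xv^2-y=(x-y)(1-xy)/(1-x^2)$.

\begin{lem}\label{LEM_BAL}
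Under \eqref{REGION}, $f$ is balanced with $r=r(x)$, and $|\alpha|<1-|\beta|$.
\end{lem}

\begin{proof}
The Fourier coefficients $\gamma_h$ of $|B|^{-2}$ satisfy $\gamma_0=1/((1-x^2)(1-\beta^2))$, $\gamma_1=x\gamma_0$ and $\gamma_h=\alpha\gamma_{h-1}-\beta\gamma_{h-2}$ for $h\ge1$. By \eqref{FACTOR}, those of $f-1$ are $\lambda u^{-2}(\gamma_{h+1}+\gamma_{h-1}-2x\gamma_h)$. They vanish for $h=0$ and obey the same recursion for $h\ge2$. Hence $\sum_{h\ge1}r_hz^h=rz/B(z)$, with
\begin{equation*}
r=\frac{\lambda}{u^2(1+\beta)}=(1+\beta)\Big(x-\frac y{v^2}\Big)=r(x)>0 .
\end{equation*}
This has the form \eqref{BAL} as soon as $|\alpha-r|+|\beta|<1-r$, that is, as soon as $\alpha$ and $2r-\alpha$ are smaller than $1-|\beta|$. Put $\bar x=x-2y/v^2$ and $\tau=(1-|\beta|)/(1+\beta)$. Since $2r-\alpha=(1+\beta)\bar x$, it is enough to show that $|x|<\tau$ and $|\bar x|<\tau$. A direct computation gives
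\begin{equation*}
v^2(1-x^2)=1-2xy+y^2,\qquad v^2(1-\bar x^2)=\frac{(1-y^2)^2}{1-2xy+y^2}.
\end{equation*}
Both quantities are positive, which settles the case $a\le0$, where $\tau=1$. If $a>0$, then $y\neq0$ and both quantities exceed $(1-|y|)^2$. In that case $(1+a)(1-|y|)=(1-|\theta|)(1-|\rho|)$, and \eqref{REGION} gives
\begin{equation*}
v^2(1-\tau^2)=\frac{4a}{(1+a)^2}\le(1-|y|)^2 .\qedhere
\end{equation*}
\end{proof}

\noindent{\bf Proof of Theorem \ref{THM_YW}.}
By \eqref{FACTOR}, $1-1/f=2\lambda(\cos\omega-x)/|A|^2$. If $Q$ is regular and $\cL(Q)>0$, then under $Q$ both $\tn$ and $\yn$ converge almost surely to a limit larger than $x$. So \eqref{LOWER} and Lemmas \ref{LEM_KEY} and \ref{LEM_BAL} give \eqref{YWN} for both estimators.

It remains to prove the Gaussian upper bounds. Let $\varsigma=\theta+\rho$. Integrate \eqref{FACTOR} against $|\sum_{k=1}^nX_ke^{ik\omega}|^2$ and use Parseval's identity. Dropping two squares on the right-hand side, we get
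\begin{equation*}
\|V\|^2-2\lambda(P_n-xS_n)\ge u^2\sum_{k=1}^{n-2}(X_k-\alpha X_{k+1}+\beta X_{k+2})^2+M(X_{n-1},X_n),
\end{equation*}
where
\begin{equation*}
M(s,t)=u^2\big((s-\alpha t)^2+t^2\big)-(as-\varsigma t)^2-a^2t^2 .
\end{equation*}
The coefficient of $s^2$ is $u^2-a^2>0$, and $\det M=(u^2-a^2)^2-u^2(\varsigma-a\alpha)^2$. We have $|\varsigma|\le1-|a|$. For $a\le0$ this follows from stability, and for $a>0$ from \eqref{REGION}, which reads $|\varsigma|\le(1-\sqrt a)^2$. With Lemma \ref{LEM_BAL}, we obtain
\begin{equation*}
|\varsigma-a\alpha|\le1-|a\beta|=\frac{u^2-a^2}{u^2}<\frac{u^2-a^2}u,
\end{equation*}
so $M$ is positive definite. Under $\dP_G$, the density of $(X_1,\dots,X_n)$ is $(2\pi)^{-n/2}e^{-\|V\|^2/2}$. Integrating successively in $X_1,X_2,\dots,X_n$ gives
\begin{equation*}
\dP_G(\yn\ge x)\le\dE_G\big[e^{\lambda(P_n-xS_n)}\big]\le u^{-(n-2)}(\det M)^{-1/2},
\end{equation*}
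which proves \eqref{YWG}.

For $\tn$, the same computation applies with $M(s,t)-2\lambda xt^2$ in place of $M$. As $x\to\theta^*$, this form tends to a positive definite one, of determinant $(1-a)^2((1+a)^2-\varsigma^2)$. If $a=0$, it equals
\begin{equation*}
v^2(s-xt)^2+\frac{(1-xy)(1+xy-2x^2)}{1-x^2}\,t^2,
\end{equation*}
which is positive definite when $2x^2<1+xy$.\qed

\subsection{Proof of Theorem \ref{THM_DF}}

We use a degenerate version of the gluing of Section 4.3, in which the hidden variable is the walk itself. Fix $-1<y<x$. Let $W$ be a centered Gaussian variable, independent of $V_1$, with density $g$ and variance $(1+y)/(4(1-y))$. Put
\begin{equation*}
Y=W-V_1/2,\qquad Y^+=W+V_1/2 .
\end{equation*}
By symmetry of the noise, $Y$ and $Y^+$ have the same density $p$. They are centered, with variance $\tau^2=1/(2(1-y))$ and correlation $y$. Gluing gives a stationary Markov chain $Y_k=Y_{k-1}+Z_k$ in which, given the past, $Z_k$ has density $z\mapsto g(Y_{k-1}+z/2)/p(Y_{k-1})$ with respect to $\nu$. The logarithm of this density, evaluated at $Z_k$, is integrable, with mean
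\begin{equation*}
h(y)=\dE\Big[\log\frac{g(W)}{p(Y)}\Big]
=\frac12\log\frac2{1+y}-H\Big(\sqrt{\frac{1-y}2}\,V_1+\sqrt{\frac{1+y}2}\,N\,\Big|\,N\Big).
\end{equation*}

The chain is ergodic. Indeed, the law of $(Y_0,Z_1)$ is equivalent to the product of Lebesgue measure and $\nu$. So $\nu$-almost every $z$ is a period, up to null sets, of the indicator of any invariant set. These periods form a closed subgroup of $\dR$, which is $\dR$ itself by the non-lattice assumption.

Let $\wt\dP$ be the law of $(Z_k)_{k\ge1}$ conditioned on $|Y_0|\le\epsilon$, and use it as the law of the noise. Then $X_k=Y_k-Y_0$, and the ergodic theorem gives, for $\epsilon$ small,
\begin{equation*}
\lim_{n\to\infty}\tn=\frac{y\tau^2+Y_0^2}{\tau^2+Y_0^2}<x\qquad\text{a.s.}
\end{equation*}
By convexity of the entropy and the ergodic theorem in $L^1$,
\begin{equation*}
H(\wt\dP_n\,|\,\nu^{\otimes n})\le\dE\Big[\sum_{k=1}^n\log\frac{g(Y_{k-1}+Z_k/2)}{p(Y_{k-1})}\ \Big|\ |Y_0|\le\epsilon\Big]=nh(y)+o(n).
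\end{equation*}
Thus $\liminf n^{-1}\log\dP(\tn\le x)\ge-h(y)$ by \eqref{CHANGE}. The lower bound of the theorem follows by letting $y\uparrow x$, since the relative entropy is lower semicontinuous.

Finally, let $\lambda=(1-x)/(1+x)$ and $s=2/(1+x)$. We have the identity
\begin{equation*}
\|V\|^2+2\lambda(P_n-xS_{n-1})=s\sum_{k=1}^n(X_{k-1}-xX_k)^2+(1-sx^2)X_n^2,
\end{equation*}
and $sx^2<1$ for $-1/2<x<1$. Dropping the term $k=1$ and integrating as before,
\begin{equation*}
\dP_G(\tn\le x)\le\dE_G\big[e^{-\lambda(P_n-xS_{n-1})}\big]\le s^{-(n-1)/2}(1-sx^2)^{-1/2}.
\end{equation*}
This is the matching Gaussian upper bound.\qed

\end{document}
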